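# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR THE ACCELERATED LEAST *p*th ALGORITHM

Claude

*Autonomous unpublished manuscript*

Charalambous showed that one step of his accelerated least $p$th algorithm leaves errors in the solution and the multipliers of order $1/\sigma$ times the previous multiplier error, where $\sigma$ is a large parameter. We give a short, self-contained proof. The result is local. It assumes that only the active functions are used, that they are twice continuously differentiable, and that linear independence, strict complementarity and second order sufficiency hold. It also requires $p\ge2$, a shift different from the optimal value, and weights bounded away from zero. The proof combines Bernoulli's inequality with one lemma that does not involve the algorithm. No Lipschitz condition on the Hessians is needed.

*Key words:* Minimax Optimization, Least $p$th Optimization, Multiplier Methods, Rate of Convergence.

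## 1. Introduction

Consider the problem

$$\underset{x}{\text{minimize}}\quad F(x)=\max_{1\le i\le m}f_i(x),\qquad x\in\mathbf R^n. \tag{1}$$

The algorithm of Charalambous [2] minimizes a weighted least $p$th function $U$, corrects the weights, and repeats. His main result [2, Theorem 2] bounds the errors after one step. Its proof uses five matrix lemmas, a linearization of the correction formula, and finally an appeal to the work of Polyak and Tret'yakov [10].

Two other approaches to such estimates are known for related methods. The first applies the implicit function theorem to a rescaled optimality system; see Bertsekas [1] and, for smoothings of (1), R.A. Polyak [11]. The second uses error bounds for the Kuhn–Tucker conditions, such as that of Hager and Gowda [5]. It was developed for quadratic augmented Lagrangians, under weaker regularity assumptions than ours, in [3], [6] and [7]. It has three parts: locating a minimum point of the subproblem near the solution, proving a primal–dual error bound, and estimating the Kuhn–Tucker residual from the multiplier formula. For $U$ that formula is nonlinear and depends on two parameters.

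The present proof dispenses with the first and third parts and needs only a primal form of the second. We minimize $U$ over a fixed closed ball about the solution $x^*$. Lemma 1 shows that at a minimum point, *even one on the boundary*, $F(x)-F(x^*)$ is at least a constant times $\|x-x^*\|$. The inequality $U(x)\le U(x^*)$ then gives the error estimate directly, and the estimate shows that $x$ is interior. Nothing is inverted and no fixed point is constructed. The same lemma also yields the version for inexact minimization [2, Theorem 3].

The ingredients have precedents. Lemma 1 is a variant of the error bounds in [5] and [6], with a term added for the normal to the ball. A related linear growth property of max functions appears in Kong and Lewis [8]. The lemma is proved by the normalized-sequence argument familiar from second order sufficiency theorems [4]. Minimizing a penalty function on a ball and comparing with its value at the centre is also classical; see McShane [9]. The contribution here is to combine these devices so that this one comparison gives the rate $1/\sigma$.

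## 2. Notations and assumptions

### 2.1. Notations

$x^*$ is a local minimum point of $F$,

$\Delta=\{w\in\mathbf R^m \mid w_i\ge0,\ \sum_i w_i=1\}$ is the set of weight vectors,

$L(x,w)=\sum_i w_if_i(x)$ is the Lagrangian,

$N$ is the matrix with columns $\nabla f_1(x^*),\dots,\nabla f_m(x^*)$,

$s_+=\max(s,0)$.

Norms are Euclidean, so $\Delta$ has diameter less than 2. The symbols $\nabla$ and $\nabla^2$ refer to $x$.

### 2.2. Assumptions

As in Theorems 2 and 3 of [2], only the active functions are retained, so $f_i(x^*)=F(x^*)$ for every $i$. We make the first four of the five assumptions of [2].

(a) The $f_i$ are twice continuously differentiable near $x^*$.

(b) The vectors $(-1,\nabla f_i(x^*))$ are linearly independent. Equivalently, $N$ is injective on the vectors whose components sum to zero.

(c) The multiplier vector $u^*\in\Delta$, which satisfies $Nu^*=0$, has $\nu=\min_i u_i^*>0$.

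(d) $y^{\mathrm T}\nabla^2L(x^*,u^*)y>0$ whenever $y\ne0$ and $N^{\mathrm T}y=0$.

## 3. The modified least pth objective function

Fix $p\ge2$, a shift $\xi\ne F(x^*)$, and weights $u\in\Delta$ with $u_i\ge\theta>0$ for all $i$. Put $M(x)=F(x)-\xi$. Where $M(x)\neq0$, let

$$q(x)=p\operatorname{sgn}M(x),\qquad \tau_i=\left(\frac{f_i(x)-\xi}{M(x)}\right)_+ .$$

The objective function and the corrected weights of [2] are

$$U(x)=M(x)\Big(\sum_i u_i\tau_i^{q(x)}\Big)^{1/q(x)},\qquad 
\beta_i(x)=\frac{u_i\tau_i^{q(x)-1}}{\sum_j u_j\tau_j^{q(x)-1}}, \tag{2}$$

with $U(x)=0$ where $M(x)=0$.

Every $\tau_i^{q(x)}$ is at most 1, and some $\tau_i$ equals 1. The sum defining $U$ therefore lies in $[\theta,1]$, so $U$ has the sign of $M$ and is continuous even where $M=0$. Where $M\ne0$, the factor $|M|$ cancels from (2), and differentiation gives

$$\nabla U(x)=\kappa\,\nabla L(x,\beta),\qquad 
\kappa=\Big(\sum_i u_i\tau_i^{q(x)}\Big)^{1/q(x)-1}\sum_i u_i\tau_i^{q(x)-1}\ \ge\ \theta, \tag{3}$$

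where $\beta=\beta(x)\in\Delta$. Finally, set

$$d=F(x^*)-\xi,\qquad q=p\operatorname{sgn}d,\qquad \sigma=\frac{q-1}{d}>0 .$$

The parameter $\sigma$ can be made large by increasing $p$, or by moving $\xi$ towards $F(x^*)$ from either side. Our results cover all these cases.

### 3.1. An illustrative example

Take $f_1(x)=x$ and $f_2(x)=-x$ on $\mathbf R$. The assumptions hold with $x^*=0$ and $u^*=(\frac12,\frac12)$. Let $\xi=-1$ and $u=(a,1-a)$. Then $\sigma=p-1$, and for $|x|<1$

$$U(x)^p=a(1+x)^p+(1-a)(1-x)^p .$$

For $0<a<1$ the minimum is at

$$x=\tanh\Big(\frac1{2\sigma}\log\frac{1-a}{a}\Big).$$

Thus $\sigma x\to\frac12\log((1-a)/a)$ as $\sigma\to\infty$. The order $1/\sigma$ cannot be improved, and its constant must grow as a weight tends to zero. For $a=0$ there is no stationary point in $|x|<1$.

Theorem 2 of [2] is stated for weights in $S_\rho=\{u\in\Delta \mid \|u-u^*\|\le\rho\}$, with $\rho$ unspecified. The example shows that it must be read with the proviso that the vectors in $S_\rho$ have positive components. By compactness these components then have a common lower bound $\theta>0$. Our results therefore cover every such $\rho$, small or not.

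## 4. Local results

Translate $x$, and subtract $F(x^*)$ from $\xi$ and from every $f_i$. We may then suppose that

$$x^*=0,\qquad f_i(0)=0\ \text{ for all } i,\qquad d=-\xi .$$

Let $D=\{x \mid \|x\|\le\epsilon\}$. Since $Nu^*=0$, Taylor's formula gives, uniformly for $w\in\Delta$,

$$L(x,w)=x^{\mathrm T}N(w-u^*)+O(\|x\|^2),\qquad \nabla L(x,w)=N(w-u^*)+O(\|x\|).$$

Using (b), we see that for $\epsilon$ small and $K\ge1$ large, all $x\in D$ and $w\in\Delta$ satisfy $F(x)\ge0$ and

$$|L(x,w)|\le K\|x\|\,\big(\|w-u^*\|+\|x\|\big), \tag{4}$$

$$\|w-u^*\|\le K\big(\|x\|+\|\nabla L(x,w)\|\big). \tag{5}$$

**Lemma 1.** *Under the assumptions of Section 2.2, if $\epsilon$ is small enough and $K$ large enough, then*

$$\|x\|\le K\big(F(x)+\|\nabla L(x,w)+tx\|\big)\qquad\text{for all }x\in D,\ w\in\Delta,\ t\ge0. \tag{6}$$

**Proof.** Otherwise there are nonzero $x_k\to0$, vectors $w_k\in\Delta$ and numbers $t_k\ge0$ with

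$$F(x_k)=o(\|x_k\|),\qquad \nabla L(x_k,w_k)+t_kx_k=o(\|x_k\|). \tag{7}$$

Pass to a subsequence on which $x_k/\|x_k\|\to y$ and $w_k\to w$. Since $f_i\le F$, the first relation gives $y^{\mathrm T}\nabla f_i(0)\le0$ for all $i$. The average of these numbers with the positive weights $u_i^*$ is zero, so $N^{\mathrm T}y=0$.

Now $\nabla L(x_k,w_k)=Nw_k+\nabla^2L(0,w)x_k+o(\|x_k\|)$. Multiplying the second relation in (7) by $y^{\mathrm T}/\|x_k\|$ therefore gives

$$t_k\to-y^{\mathrm T}\nabla^2L(0,w)y .$$

In particular $t_kx_k\to0$. Hence $\nabla L(0,w)=0$ by (7), and $w=u^*$ by (5). By (d), the nonnegative numbers $t_k$ then have a negative limit, which is impossible. ∎

Fix $K$ and $\epsilon$ for which (4)–(6) hold. Decreasing $\epsilon$ preserves these inequalities, so we take $\epsilon\le\nu/(4K^2)$. (Theorem 1 uses only $\epsilon\le1$.) The ball $D$ and the constants

$$c_0=4K^4,\qquad c_1=8K^3/\epsilon,\qquad c_2=14K^2/\nu$$

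do not depend on $u$, $\theta$, $p$ or $\xi$.

We shall use the function

$$\psi(s)=(1+s/d)_+^{\,q-1},$$

defined for all $s$ if $d>0$, and for $s<-d$ if $d<0$. Its exponent is at least 1 in the first case and negative in the second. Bernoulli's inequality and the monotonicity of $\psi$ therefore give

$$\psi(s)\ge1+\sigma s\quad(s\ge0),\qquad \psi(s)\le1\quad(s\le0). \tag{8}$$

Integrating from $0$ to $s$, we obtain for either sign of $s$

$$\frac dq\Big[(1+s/d)_+^{\,q}-1\Big]\ \ge\ s+\frac\sigma2\,s_+^2 . \tag{9}$$

**Theorem 1.** *Let the assumptions of Section 2.2 hold. Let $p\ge2$, $\xi\ne F(x^*)$, and $u\in\Delta$ with all $u_i\ge\theta>0$. If $\sigma\ge c_1/\theta$, then $U$ attains its minimum over $D$, and every minimum point $x$ is interior to $D$, has $M(x)\ne0$, and satisfies*

$$\|x-x^*\|\le\frac{c_0}{\theta\sigma}\|u-u^*\|,\qquad \|\beta(x)-u^*\|\le\frac{c_0}{\theta\sigma}\|u-u^*\|. \tag{10}$$

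**Proof.** A minimum point $x$ exists by continuity, and $U(x)\le U(0)=d$. The number $M(x)$ has the sign of $d$: if $d>0$ then $M(x)=F(x)+d>0$, and if $d<0$ then $U(x)<0$.

At a minimum point over the ball, $\nabla U(x)$ is a nonpositive multiple of $x$. By (3), $\nabla L(x,\beta)+tx=0$ for some $t\ge0$, and Lemma 1 gives

$$\|x\|\le KF(x). \tag{11}$$

Since $M(x)/d>0$, we can write $U(x)=dA^{1/q}$, where $A=\sum_iu_i(1+f_i(x)/d)_+^q$. As $d/q>0$, the inequality $U(x)\le d$ means that $A\le1$. Put $s=f_i(x)$ in (9) and sum with the weights $u_i$ to get

$$0\ \ge\ L(x,u)+\tfrac12\theta\sigma F(x)^2 .$$

With (11) and (4), this yields

$$\theta\sigma\|x\|^2\le2K^3\|x\|\,\big(\|u-u^*\|+\|x\|\big).$$

Because $\theta\sigma\ge8K^3/\epsilon\ge4K^3$, it follows that

$$\|x\|\le\frac{4K^3}{\theta\sigma}\|u-u^*\|<\epsilon .$$

So $x$ is interior and $\nabla L(x,\beta)=0$. Now (5) gives $\|\beta-u^*\|\le K\|x\|$, which completes (10). ∎

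This proves [2, Theorem 2], since each component of the vector $\eta$ estimated there is either $\beta_i-u_i^*$ or zero.

The rate of convergence follows by iteration. Start from any $u^0\in\Delta$ with positive components, and put $\theta=\min(\nu/2,\min_iu_i^0)$. At step $r$, choose $p$ and $\xi$ so that the corresponding $\sigma_r$ satisfies $\theta\sigma_r\ge\max(c_1,4c_0/\nu)$. Let $x^r$ minimize $U$ over $D$ with weights $u^r$, and set $u^{r+1}=\beta(x^r)$. If all $u_i^r\ge\theta$, then (10) gives $\|u^{r+1}-u^*\|\le\nu/2$, so all $u_i^{r+1}\ge\theta$. By induction,

$$\max\big(\|x^r-x^*\|,\ \|u^{r+1}-u^*\|\big)\le\Big(\prod_{j=0}^{r}\frac{c_0}{\theta\sigma_j}\Big)\|u^0-u^*\| .$$

Each factor is at most $\frac14$. By (10) the weights converge at least linearly, and superlinearly if $\sigma_r\to\infty$.

We turn to inexact minimization [2, Theorem 3]. Here the inequality $U(x)\le U(x^*)$ is not available, and (8) takes the place of (9).

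**Theorem 2.** *Let the assumptions of Section 2.2 hold, and let $p,\xi,u,\theta$ be as in Section 3. Let $\gamma\ge0$ and $\sigma\ge c_2(1+\gamma)/\theta$. Suppose that $x\in D$ has $M(x)\ne0$, so that $\beta=\beta(x)$ is defined, and that*

$$\|\nabla U(x)\|\le\frac\gamma\sigma\|\beta-u\| .$$

*Then*

$$\|x-x^*\|+\|\beta-u^*\|\le\frac{c_2(1+\gamma)}{\theta\sigma}\|u-u^*\|. \tag{12}$$

**Proof.** Put $\delta=\|\beta-u\|/(\theta\sigma)$. By (3), $\|\nabla L(x,\beta)\|\le\gamma\delta\le2/c_2$. Hence (5) gives

$$\|\beta-u^*\|\le K(\|x\|+\gamma\delta)\le\nu/2, \tag{13}$$

so every $\beta_i\ge\nu/2$. We claim that

$$\nu F(x)\le K\|x\|^2+2\delta. \tag{14}$$

If all $f_i(x)\ge0$, then $\nu F(x)\le L(x,u^*)\le K\|x\|^2$ by (4).

Otherwise choose $l$ and $j$ with $f_l(x)<0\le f_j(x)=F(x)$. Again $M(x)$ has the sign of $d$. This is clear for $d>0$. For $d<0$ it holds because $f_l(x)+d<0$, while $\beta_l>0$ forces $\tau_l>0$. Thus the $\beta_i$ are proportional to $u_i\psi(f_i(x))$, and (8) gives $u_l\beta_j\ge(1+\sigma F(x))\,u_j\beta_l$. Consequently

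$$\tfrac12\nu\theta\sigma F(x)\le u_l\beta_j-u_j\beta_l=u_l(\beta_j-u_j)-u_j(\beta_l-u_l)\le\|\beta-u\|,$$

which proves (14).

Now apply Lemma 1 with $t=0$. Since $K^2\epsilon/\nu\le\frac14$, it gives

$$\|x\|\le\tfrac14\|x\|+K(2/\nu+\gamma)\delta,$$

so that $\|x\|\le3K(1+\gamma)\delta/\nu$. Together with (13), this yields

$$\|x\|+\|\beta-u^*\|\le\frac{7K^2}{\nu}(1+\gamma)\delta\le\frac{c_2(1+\gamma)}{2\theta\sigma}\big(\|\beta-u^*\|+\|u-u^*\|\big).$$

The last coefficient is at most $\frac12$, and (12) follows. ∎

Uniqueness of the minimum point is not part of [2, Theorem 2], and we neither use nor prove it. Theorem 1 applies to every minimum point over $D$. Theorem 2 with $\gamma=0$ applies to every stationary point in $D$ at which $M\ne0$.

## 5. Conclusions

Under the stated assumptions, the convergence estimate rests on two facts about a minimum point $x$ of $U$ over a small ball. By Lemma 1, the excess $F(x)-F(x^*)$ is at least proportional to $\|x-x^*\|$. By Bernoulli's inequality, $\frac12\theta\sigma$ times the square of this excess is at most the decrease $L(x^*,u)-L(x,u)$ of the Lagrangian. Together these give the existence of a local minimum and both error estimates. The argument treats both signs of $F(x^*)-\xi$ at once, and it shows that the Lipschitz assumption on the Hessians in [2] can be dropped.

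## References

[1] D.P. Bertsekas, *Constrained optimization and Lagrange multiplier methods* (Academic Press, New York, 1982).

[2] C. Charalambous, "Acceleration of the least pth algorithm for minimax optimization with engineering applications", *Mathematical Programming* 17 (1979) 270–297.

[3] D. Fernández and M.V. Solodov, "Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition", *SIAM Journal on Optimization* 22 (2012) 384–407.

[4] A.V. Fiacco and G.P. McCormick, *Nonlinear programming: sequential unconstrained minimization techniques* (Wiley, New York, 1968).

[5] W.W. Hager and M.S. Gowda, "Stability in the presence of degeneracy and error estimation", *Mathematical Programming* 85 (1999) 181–192.

[6] N.T.V. Hang and M.E. Sarabi, "Local convergence analysis of augmented Lagrangian methods for piecewise linear-quadratic composite optimization problems", arXiv:2010.11379 (2020).

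[7] C. Kanzow and D. Steck, "On error bounds and multiplier methods for variational problems in Banach spaces", arXiv:1807.04034 (2018).

[8] S. Kong and A.S. Lewis, "Lipschitz minimization and the Goldstein modulus", arXiv:2405.12655 (2024).

[9] E.J. McShane, "The Lagrange multiplier rule", *American Mathematical Monthly* 80 (1973) 922–925.

[10] B.T. Polyak and N.V. Tret'yakov, "The method of penalty estimates for conditional extremum problems", *Žurnal Vyčislitel'noĭ Matematiki i Matematičeskoĭ Fiziki* 13 (1973) 34–46.

[11] R.A. Polyak, "Smooth optimization methods for minimax problems", *SIAM Journal on Control and Optimization* 26 (1988) 1274–1286.
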